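# Transportation-Cost Inequalities for All Divergences at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we characterise the inequalities that bound a Wasserstein distance $W_p$ by a function of an arbitrary $\varphi$-divergence. A measure on a Polish space satisfies all those that hold for the Gaussian, up to a common constant, if and only if it satisfies sub-Gaussian concentration ($p=1$), a logarithmic Sobolev inequality ($p=2$) or a Gaussian isoperimetric inequality ($p=\infty$). For $p=2$ the family reduces to one inequality, stronger than Talagrand's, which turns the Otto–Villani theorem into an equivalence. The remaining exponents, and heavy-tailed reference laws, correspond to capacity inequalities. We prove that the Gaussian family passes to product measures exactly when $p\ge2$. This gives a generalisation error bound that holds for every algorithm if and only if the data satisfy a logarithmic Sobolev inequality. Finally, for every measure, every divergence and every finite $p$, we express the optimal inequality, up to a factor $O(p)$, through measures with bounded likelihood ratio.

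## I. Introduction

Esposito and Gastpar [1] observed that the mutual information bound on the generalisation error [2] and the Bobkov–Götze theorem [3] come from the same duality, and that this duality allows any divergence in place of Kullback–Leibler (KL). They proposed to study the resulting inequalities for each $W_p$, and treated $p=1$ with Hellinger integrals. Their programme leaves three questions. Which property of a measure do these inequalities express when $p>1$? When do they pass from one sample to $n$ samples? What is the best inequality for a given measure and a given divergence?

For $p>1$, the characterisations we know of concern particular divergences. Talagrand's inequality [4], which uses KL, is equivalent to dimension-free Gaussian concentration [5] and to a restricted logarithmic Sobolev inequality [6]. The inequality $W_2^2\le C\chi^2$ is equivalent to the Poincaré inequality, by work of Jourdain, Ledoux and Liu (see [7], [8]). Sufficient conditions for Rényi divergences appear in [9]. The logarithmic Sobolev inequality (LSI) implies Talagrand's inequality [10], [11], but the converse is false [12].

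We address the three questions by treating all divergences together.

- Theorems 1 and 2 show that concentration, the LSI and isoperimetry are the cases $p=1,2,\infty$ of one transportation-cost inequality. No curvature assumption is needed.
- Theorem 3 shows that this inequality tensorises exactly for $p\ge2$, and Corollary 1 characterises the LSI by a generalisation error bound.
- Theorem 4 reduces the optimal inequality, for any measure and any divergence, to likelihood ratios confined to an interval.

Several tools are borrowed. Cutting a function into layers is Maz'ya's method [13], developed for probability measures in [14], [15]. Lemma 3 is the bound of Peyre [16] and Ledoux [17]. The induction in Theorem 3 imitates Bobkov's [18], and the discretisation in Theorem 4 comes from interpolation theory [19]. The endpoints $p=1,\infty$ of Theorem 1 are close to classical facts; see [20] for a related use of Gaussian rearrangement. Its substance is the case $p=2$. A different information-theoretic description of the LSI, through estimation in Gaussian noise, is given in [21].

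## II. Background and definitions

Throughout, $(\mathcal X,d)$ is a complete separable metric space, $\mu$ is a Borel probability measure on it, $\nu\ll\mu$ is another, and $1/p+1/q=1$. We write $\mu(f)$ for an integral, $\mu(f;A)=\mu(f1_A)$, $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $A^r=\{d(\cdot,A)\le r\}$. The local Lipschitz constant of $g$ is $|\nabla g|$. The non-increasing rearrangement of $u$ is $u^*(s)=\sup\{t:\mu(u\ge t)\ge s\}$.

For a convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, extended by $\varphi(0)=\varphi(0+)$, let $D_\varphi(\nu\|\mu)=\mu(\varphi(d\nu/d\mu))$. The KL divergence is $D(\nu\|\mu)$.

### A. Optimal Transport Theory

For $1\le p\le\infty$, $W_p(\nu,\mu)\in[0,\infty]$ is the least $L^p$ norm of $d(X,Y)$ over couplings of $\nu$ and $\mu$. With $p$ fixed, the optimal inequality for $D_\varphi$ is described by
$$\Theta_\mu(\varphi,\delta)=\sup\{W_p(\nu,\mu):D_\varphi(\nu\|\mu)\le\delta\},\qquad\delta\ge0 .$$

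Let $\sigma(\mu)$ be the least $\sigma$ such that $\log\mu(e^{\lambda(g-\mu(g))})\le\sigma^2\lambda^2/2$ for all $\lambda$ and all bounded 1-Lipschitz $g$. Let $C_{LS}(\mu)$ be the least $C$ such that $\mu\big(g^2\log(g^2/\mu(g^2))\big)\le C\mu(|\nabla g|^2)$ for all bounded Lipschitz $g$. We use the following known results.

**(F1)** [22, Thm. 5.10] For $p<\infty$, put $Pu(x)=\sup_y\{u(y)-d(x,y)^p\}$. Then $W_p^p(\nu,\mu)=\sup_u\{\nu(u)-\mu(Pu)\}$, over $u\in C_b(\mathcal X)$ or, equivalently, over bounded Lipschitz $u$.

**(F2)** [23] $W_\infty(\nu,\mu)\le r$ if and only if $\nu(A)\le\mu(A^r)$ for all closed $A$.

**(F3)** [24, Thm. 3.5 and §8.1], [25] Let $1<p<\infty$ and let $g$ be bounded and Lipschitz. Then $Q_tg(x)=\inf_y\{g(y)+d(x,y)^p/(pt^{p-1})\}$, with $Q_0g=g$, is Lipschitz in $x$ and in $t$. For every $x$ and almost every $t$, $\partial_tQ_tg\le-|\nabla Q_tg|^q/q$.

**(F4)** [3], [4] $\sigma(\mu)$ is the best constant in $W_1(\nu,\mu)\le\sigma\sqrt{2D(\nu\|\mu)}$. The standard Gaussian $\gamma$ satisfies $W_2(\nu,\gamma)\le\sqrt{2D(\nu\|\gamma)}$.

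**(F5)** ([14]; for metric spaces, [3, Prop. 4.1] with [15, §3]) Up to universal factors, $C_{LS}(\mu)$ is the least $B$ such that $a\log(1/a)\le B\mu(|\nabla g|^2)$ for all Lipschitz $g:\mathcal X\to[0,1]$ with $\mu(g=1)\ge a$ and $\mu(g>0)\le1/2$.

**(F6)** (a case of [26, Thm. 1.6]) If $\sup_n\sigma(\mu^{\otimes n})<\infty$ for the $\ell^2$ product metrics, then $\mathrm{Var}_\mu(g)\le C\mu(|\nabla g|^2)$ for some $C$ and all Lipschitz $g$.

### B. Profiles

A *profile* is a continuous concave function $F$ on $[0,1]$ with $F(0)=F(1)=0$. By concavity,
$$F(s)/s\ \text{ is non-increasing},\qquad F(s)/(1-s)\ \text{ is non-decreasing}.\tag{1}$$
We call $F$ *admissible* if $F(s)\le1-s$, and we write $N(s)=s+F(s)$.

The profile of $\nu=f\mu$ is $F_\nu(s)=\int_0^s(f^*-1)$. Thus $s+F_\nu(s)$ is the largest power of a test of level $s$ of $\mu$ against $\nu$. We have $D_\varphi(\nu\|\mu)=D_\varphi(F_\nu)$, where $D_\varphi(F)=\int_0^1\varphi(1+F')$. This quantity increases with $F$, by the Hardy–Littlewood–Pólya theorem. Hence, with $F$ ranging over admissible profiles,
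$$\Theta_\mu(\varphi,\delta)=\sup_{D_\varphi(F)\le\delta}\Omega_\mu(F),\qquad\text{where }\ \Omega_\mu(F)=\sup_{F_\nu\le F}W_p(\nu,\mu).\tag{2}$$

A *tent* is a profile $T(s)=\min\{zs,\eta(1-s)\}$ with $z>0$ and $0<\eta\le1$. The condition $F_\nu\le T$ means $1-\eta\le d\nu/d\mu\le1+z$. In particular,
$$\Omega_\mu(T)=\Theta_\mu(\varphi,0)\quad\text{for }\ \varphi=\mathrm{dist}(\cdot,[1-\eta,1+z]).\tag{3}$$

**Definition 1.** A *model* is a symmetric probability measure $\xi$ on $\mathbb R$ with a positive continuous density. Define $x(s)$ by $\xi([x(s),\infty))=s$. For admissible $F$, let $\xi_F$ be the measure with $\xi_F([x(s),\infty))=N(s)$. Its profile with respect to $\xi$ is $F$. Put
$$\Gamma_p^\xi(F)=W_p(\xi_F,\xi)=\Big(\int_0^1\big(x(s)-x(N(s))\big)^p\,dN(s)\Big)^{1/p},$$
with a supremum over $s$ when $p=\infty$. Finally, put $\Gamma^\xi_p(\nu\|\mu)=\Gamma^\xi_p(F_\nu)$.

If $F\le G$, then $\xi,\xi_F,\xi_G$ are stochastically ordered. So $\Gamma_p^\xi$ increases with $F$, and therefore obeys the data-processing inequality. It does not involve the metric of $\mathcal X$.

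For $\xi=\gamma$ we omit the superscript. Then $x=-\Phi^{-1}$, where $\Phi$ is the normal distribution function, and (F4) gives
$$\Gamma_p(\nu\|\mu)\le\sqrt{2D(\nu\|\mu)},\qquad1\le p\le2.\tag{4}$$
The quantity $\Gamma_\infty$ is the parameter of Gaussian differential privacy [27].

### C. Learning Theory

An algorithm maps a sample $S=(Z_1,\dots,Z_n)\sim\mathcal P_S=\mathcal P_Z^{\otimes n}$ to a random hypothesis $H$. We assume $\mathcal P_{SH}\ll\mathcal P_S\mathcal P_H$. For a loss $\ell$, let $L_S(h)=\frac1n\sum_i\ell(h,Z_i)$. Assuming integrability under both measures, the expected generalisation error is
$$\text{gen-err}=\mathcal P_{SH}(L_S(H))-\mathcal P_S\mathcal P_H(L_S(H)).$$

## III. Main Result

Let $K_p(\mu)\in[0,\infty]$ be the best constant $K$ in
$$W_p(\nu,\mu)\le K\,\Gamma_p(\nu\|\mu)\qquad\text{for all }\nu\ll\mu .$$
The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $p$ and on the constant $R$ in (5) below. They never depend on $\mathcal X$, $\mu$ or $n$.

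**Theorem 1.** *For every $(\mathcal X,d,\mu)$:*

1. *$K_1(\mu)\asymp\sigma(\mu)$, with universal constants.*
2. *$K_2(\mu)^2\asymp C_{LS}(\mu)$, with universal constants.*
3. *$K_\infty(\mu)$ is the best $K$ such that $\mu(A^{Kr})\ge\Phi(\Phi^{-1}(\mu(A))+r)$ for all closed $A$ and all $r>0$. Moreover, $K_p(\mu)\le K_\infty(\mu)$ for all $p$.*

We derive Part 2 from a result for all $1<p<\infty$ and a wide class of models. Given $\xi$, put $w(s)=s|x'(s)|$ for $0<s\le1/2$. Call $\xi$ *$p$-regular* if there is $R$ such that, for $s,t,a\in(0,1/2]$,
$$w(s)\le Rw(t)\ \text{ when }\tfrac12\le\tfrac st\le2,\qquad\int_0^{1/2}\min\{1,a/s\}^p\,w(s)^p\,ds\le R\,a\,w(a)^p.\tag{5}$$

**Example 1.** Densities proportional to $e^{-|x|^r}$, $r>0$, have $w(s)$ of order $\log^{1/r-1}(1/s)$ and are $p$-regular for all $1<p<\infty$. In particular, $w(s)\asymp\log^{-1/2}(1/s)$ for $\gamma$. The density $\frac\beta2(1+|x|)^{-1-\beta}$ has $w(s)=(2s)^{-1/\beta}/\beta$. It is $p$-regular whenever $\beta>p$, that is, whenever its $p$-th moment is finite.

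**Theorem 2.** *Let $1<p<\infty$ and let $\xi$ be $p$-regular. The best constants $K$ in the following statements agree up to factors depending only on $p$ and $R$.*

- *(a) $\Theta_\mu(\varphi,\delta)\le K\,\Theta_\xi(\varphi,\delta)$ for every $\varphi$ and every $\delta\ge0$.*
- *(b) $W_p(\nu,\mu)\le K\,\Gamma^\xi_p(\nu\|\mu)$ for every $\nu\ll\mu$.*
- *(c) $a^{1/q}\le Kw(a)\|\nabla g\|_q$ for every $a\in(0,1/2]$ and every Lipschitz $g:\mathcal X\to[0,1]$ with $\mu(g=1)\ge a$ and $\mu(g>0)\le1/2$.*
- *(d) The inequality in (c) holds when, in addition, $\mu(g>0)\le2a\le1/2$.*

### A. Three lemmas

Let $p<\infty$. For $u\in C_b(\mathcal X)$ define
$$\Lambda_F(u)=\int_{\mathbb R}F(\mu(u>t))\,dt,\qquad E(u)=\mu(Pu-u).$$
Both are non-negative and unchanged when a constant is added to $u$.

Given an interval $J\subset(0,1)$, the levels $t$ with $\mu(u>t)\in J$ form a bounded interval, with endpoints $t_0$ and $t_0+\Delta$, say. The *layer* of $u$ over $J$ is $u_J=\min\{(u-t_0)_+,\Delta\}$, and $\Delta$ is its *height*. If there are no such levels, $u_J=0$. Thus $\mu(u_J>t)\in J$ for $0<t<\Delta$.

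**Lemma 1.** *Let $F$ be admissible.*

1. *$\Lambda_F(u)=\max\{\nu(u)-\mu(u):F_\nu\le F\}$, and $\Omega_\mu(F)^p=\sup_u\{\Lambda_F(u)-E(u)\}$.*
2. *$\Omega_\mu(F)\le(p/\theta)\,\Omega_\mu(\theta F)$ for $0<\theta\le1$.*
3. *For any countable partition of $(0,1)$ into intervals, $\Lambda_F(u)=\sum_J\Lambda_F(u_J)$ and $E(u)\ge\sum_JE(u_J)$.*
4. *$E(u\vee v)+E(u\wedge v)\le E(u)+E(v)$.*

*Proof.* 1) If $F_\nu\le F$, then $\nu(u)-\mu(u)=\int(\nu-\mu)(u>t)\,dt\le\Lambda_F(u)$. For equality, enlarge the probability space so that $u=u^*(U)$ with $U$ uniform on $(0,1)$, and give $\nu$ the density $\mathbb E[1+F'(U)\mid u]$. Conditioning does not increase the profile, and $\nu(u)-\mu(u)=\int u^*dF=\Lambda_F(u)$. The second formula follows from (F1).

2) The measure $\nu_\theta=(1-\theta)\mu+\theta\nu$ has profile $\theta F_\nu$, and
$$W_p(\nu,\nu_\theta)\le(1-\theta)^{1/p}W_p(\nu,\mu)\le(1-\theta/p)W_p(\nu,\mu).$$
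When $W_p(\nu,\mu)$ is finite, the triangle inequality gives $(\theta/p)W_p(\nu,\mu)\le W_p(\nu_\theta,\mu)$. In general, use the metric $\min\{d,k\}$ and let $k\to\infty$.

3) The identity is immediate. Write $u_J=\rho_J(u)$. The truncation $\rho_J$ is non-decreasing and 1-Lipschitz, so $\rho_J(t)-c\le\rho_J(t-c)$ for $c\ge0$. Hence $Pu_J\le\rho_J(Pu)$. The intervals of levels are disjoint, so $\sum_J(\rho_J(Pu)-\rho_J(u))\le Pu-u$.

4) Use $P(u\vee v)=Pu\vee Pv$ and $P(u\wedge v)\le Pu\wedge Pv$. ∎

**Lemma 2.** *Let $F$ be admissible and $0<s_0\le1$. Let $r$ be a measurable function such that, for $0<s<s_0$, every closed $A$ with $\mu(A)\ge s$ satisfies $\mu(A^{r(s)})\ge N(s)$. If $v\in C_b(\mathcal X)$, $v\ge0$ and $\mu(v>0)\le s_0$, then*
$$\Lambda_F(v)-E(v)\le\int_0^{s_0}r^p\,dN .$$

*Proof.* The set $A=\{v\ge v^*(s)\}$ has measure at least $s$, and $Pv\ge v^*(s)-r(s)^p$ on $A^{r(s)}$. So $(Pv)^*(N(s))\ge v^*(s)-r(s)^p$. Since $Pv\ge0$, it follows that $\mu(Pv)\ge\int_0^{s_0}(v^*-r^p)\,dN$. Finally, $\int_0^{s_0}v^*dN=\mu(v)+\Lambda_F(v)$. ∎

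**Lemma 3** (cf. [16], [17]). *Let $1<p<\infty$ and let $F$ be admissible. If $\Lambda_F(g)\le B\|\nabla g\|_q$ for all bounded Lipschitz $g$, then $\Omega_\mu(F)\le pB$.*

*Proof.* Let $\nu=f\mu$ have $F_\nu\le F$. Put $\theta(t)=1-(1-t)^p$ and $f_t=1+\theta(t)(f-1)$, so that $f_t\ge1-\theta(t)$. By (F3) and Young's inequality, for almost every $t\in(0,1)$,
$$\frac d{dt}\mu(f_tQ_tg)\le\theta'B\|\nabla Q_tg\|_q-\frac{1-\theta}q\|\nabla Q_tg\|_q^q\le\frac{(\theta'B)^p}{p(1-\theta)^{p-1}}=\frac{(pB)^p}p .$$
Thus $\nu(Q_1g)-\mu(g)\le(pB)^p/p$. By (F1), the supremum of the left side over $g$ is $W_p^p(\nu,\mu)/p$. ∎

### B. Proofs of the theorems

*Proof of Theorem 2.* We may take $K>0$ in each hypothesis. Write $\Gamma=\Gamma_p^\xi$ and $\|F\|=\big(\int_0^1(F|x'|)^p\big)^{1/p}$. We start with two estimates on the model. The first is
$$\Gamma(F)\asymp\|F\|\qquad\text{if }F(s)\le\min\{s,(1-s)/8\}.\tag{6}$$
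Indeed, in this case $7/8\le N'\le2$. For $t\in[s,N(s)]$, the ratio $\min\{t,1-t\}/\min\{s,1-s\}$ lies in $[7/8,2]$, so $|x'(t)|\asymp|x'(s)|$ by (5).

The second concerns the tent $T_a(s)=\min\{s,\,a(1-s)/(1-a)\}$, $a\le1/2$. For $s\le1/2$, both $T_a(s)/s$ and $T_a(1-s)/s$ are at most $\min\{1,a/s\}$. So (5) gives
$$\|T_a\|\lesssim a^{1/p}w(a).\tag{7}$$

**(b) ⇒ (a).** This holds because $D_\varphi(\xi_{F_\nu}\|\xi)=D_\varphi(\nu\|\mu)$.

**(a) ⇒ (c).** A measure on $\mathbb R$ whose profile with respect to $\xi$ is at most $F$ lies stochastically between $\xi_F$ and the mirror image of $\xi_F$. Hence $\Omega_\xi(F)\le2\Gamma(F)$. By (3), (6) and (7), there is $B\asymp Ka^{1/p}w(a)$ such that
$$\Omega_\mu(\theta T_a)\le\theta B\qquad\text{for all }\theta\le1/8 .$$

Let $g$ be as in (c). Since $T_a\ge a/2$ on $[a,1/2]$, we have $\Lambda_{T_a}(g)\ge a/2$. In the supremum defining $P(\lambda g)(x)$, only points with $d(x,y)^{p-1}\le\lambda\,\mathrm{Lip}(g)$ matter. Also $\sup_{r\ge0}(cr-r^p)\le c^q$. Dominated convergence therefore gives
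$$E(\lambda g)\le\lambda^q\big(\|\nabla g\|_q^q+o(1)\big)\qquad\text{as }\lambda\to0 .$$
Apply Lemma 1(1) to $\theta T_a$ and $u=b\theta^{p-1}g$, divide by $\theta^p$, and let $\theta\to0$. We get
$$ba/2\le b^q\|\nabla g\|_q^q+B^p\qquad\text{for every }b>0 .$$
This forces $\|\nabla g\|_q>0$. The choice $b=B^{p-1}/\|\nabla g\|_q$ yields $a\le4B\|\nabla g\|_q$, which is (c).

**(c) ⇒ (d)** is trivial.

**(d) ⇒ (b).** We use a Sobolev inequality where $F(s)\le s$, and the growth of sets where $F(s)\ge s$.

*Step 1: for every profile $F$ and every bounded Lipschitz $g$, $\Lambda_F(g)\lesssim K\|F\|\,\|\nabla g\|_q$.*

For $j\ge2$, let $a_j=2^{-j}$, and let $g_j$ be the layer of $g$ over $(a_j,2a_j]$, of height $\Delta_j$. If $\Delta_j>0$, then (d) applies to $g_j/\Delta_j$. By (1), $F(a_j)/2\le F\le2F(a_j)$ on $(a_j,2a_j]$. Therefore
$$\Lambda_F(g_j)\le2KF(a_j)w(a_j)a_j^{-1/q}\|\nabla g_j\|_q,\qquad\sum_j\big(F(a_j)w(a_j)a_j^{-1/q}\big)^p\lesssim\|F\|^p .$$
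Each value of $g$ lies in the closure of at most two non-degenerate intervals of levels, so $\sum_j|\nabla g_j|^q\le2|\nabla g|^q$. Hölder's inequality now bounds the contribution of the levels with $\mu(g>t)\le1/2$. For the other levels, apply the same argument to $-g$ and $F(1-\cdot)$.

*Step 2: if $A$ is closed, $\mu(A)\ge s$ and $2s\le b\le1/4$, then $\mu(A^r)\ge b$ for $r=CK(x(s)-x(b))$, where $C=C(R)$.*

First let $\mu(A)\ge a$, $a\le1/4$ and $r=2Kw(a)$. We claim that $\mu(A^r)\ge2a$. Otherwise (d) applies to $g=(1-d(\cdot,A)/r)_+$ and gives
$$a^{1/q}\le Kw(a)(2a)^{1/q}/r<a^{1/q},$$
a contradiction. Now use the claim for $a=s,2s,\dots,2^{k-1}s$, where $k$ is the least integer with $2^ks\ge b$. By (5), and because $b\ge2s$, the radii add up to
$$2K\sum_{i<k}w(2^is)\lesssim K\int_s^b\frac{w(t)}t\,dt=K\big(x(s)-x(b)\big).$$

*Step 3: $\Omega_\mu(F)\lesssim K\Gamma(F)$ for every admissible $F$.*

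By Lemma 1(2) and the monotonicity of $\Gamma$, we may replace $F$ by $F/8$. So assume $F(s)\le(1-s)/8$. Let $s_0$ be the largest $s\in[0,1]$ with $F(s)\ge s$, and put $F_0(s)=\min\{F(s),s\}$. Then $2s\le N(s)\le2s_0\le1/4$ on $(0,s_0]$, and $F=F_0$ on $(s_0,1)$.

Given $u\in C_b(\mathcal X)$, let $u'$ and $u''$ be its layers over these two intervals. By Lemma 1(3),
$$\Lambda_F(u)-E(u)\le\big[\Lambda_F(u')-E(u')\big]+\big[\Lambda_{F_0}(u'')-E(u'')\big].$$
The first bracket is $\lesssim K^p\Gamma(F)^p$, by Lemma 2 and Step 2. The second is at most $\Omega_\mu(F_0)^p$. By Lemma 3, Step 1 and (6),
$$\Omega_\mu(F_0)\lesssim K\|F_0\|\lesssim K\Gamma(F_0)\le K\Gamma(F).$$
Taking the supremum over $u$ proves Step 3, and $F=F_\nu$ gives (b). ∎

*Proof of Theorem 1.* 2) For $\xi=\gamma$ and $p=2$, statement (c) is the criterion (F5).

3) Assume the isoperimetric inequality with constant $K$. For $p<\infty$, apply Lemma 2 with $s_0=1$, $r(s)=K(x(s)-x(N(s)))$ and $v=u-\inf u$. This gives $\Omega_\mu(F)\le K\Gamma_p(F)$. For $p=\infty$, put $r=\Gamma_\infty(\nu\|\mu)$. Then $\nu(A)\le\Phi(\Phi^{-1}(\mu(A))+r)\le\mu(A^{Kr})$ for closed $A$, and (F2) applies.

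Conversely, suppose that $W_\infty\le K\Gamma_\infty$, and let $0<\mu(A)<1$. Choose $\nu$ with density constant on $A$ and on its complement, such that $\nu(A)=\Phi(\Phi^{-1}(\mu(A))+r)$. The graph of $s+F_\nu(s)$ is a polygon inscribed in the concave curve $\Phi(\Phi^{-1}(s)+r)$. Hence $\Gamma_\infty(\nu\|\mu)=r$, and (F2) gives $\mu(A^{Kr})\ge\nu(A)$.

1) By (4) and (F4), $\sigma(\mu)\le K_1(\mu)$. Conversely, let $g$ be bounded and 1-Lipschitz with $\mu(g)=0$. Jensen's inequality gives $\int_0^ag^*\le\sigma(\mu)\,a\sqrt{2\log(1/a)}$. Using $-g$, the same bound holds with $1-a$ in place of $a$ on the right. Hence $\int_0^ag^*\lesssim\sigma(\mu)\int_0^ax(s)\,ds$ for all $a$.

Every profile can be written as $F(s)=\int\min\{s(1-a),a(1-s)\}\,\pi(da)$, with $\pi=-F''$. Therefore
$$\Lambda_F(g)=\int\Big(\int_0^ag^*\Big)\pi(da)\lesssim\sigma(\mu)\int\Big(\int_0^ax(s)\,ds\Big)\pi(da)=\sigma(\mu)\,\Gamma_1(F).$$
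The Kantorovich–Rubinstein formula completes the proof. ∎

**Remark 1.** By (4), Part 2 contains the Otto–Villani theorem up to a universal constant. The intermediate inequality $W_2\le K\Gamma_2$ is equivalent to the LSI, so by [12] it is strictly stronger than Talagrand's.

**Remark 2.** By Part 3 and Gaussian isoperimetry, $\Omega_{\gamma^{\otimes n}}(F)=\Gamma_p(F)$ for all $n$; equality is attained by changing one coordinate. Thus (2) gives the exact optimal Gaussian inequality for every $\varphi$ and $p$. Moreover, $K_p(\mu)<\infty$ if and only if $\mu$ satisfies all these inequalities up to a common constant. This is Theorem 2 for $1<p<\infty$, and follows from Corollary 2 below for $p=1$. For $p=\infty$ it follows from (3), since the converse in Part 3 used only tents.

## IV. Generalisation Error Bounds

In learning problems the assumption concerns $\mathcal P_Z$, while the inequality is needed for $\mathcal P_Z^{\otimes n}$. In [1] this passage is the informal "$n$-sum property". We now decide when it holds for the whole Gaussian family. Products carry the Euclidean metric.

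**Theorem 3.** *If $2\le p<\infty$, then $K_p(\mu^{\otimes n})\lesssim K_p(\mu)$ for every $n$ and every absolutely continuous $\mu$ on $\mathbb R^m$. If $1\le p<2$, there is such a $\mu$ with $K_p(\mu)<\infty$ and $\sup_nK_p(\mu^{\otimes n})=\infty$.*

Through Theorem 1, the case $p=2$ is the classical tensorisation of the LSI. The analogous statement for $p=\infty$ is the tensorisation of Gaussian isoperimetry [18], [28]. Inequality (10) below connects the two.

*Proof.* Let $p\ge2$, so that $\kappa=q/2\le1$. Rescale so that $K_p(\mu)=1$. Apply Theorem 2(c) to a truncation of a Lipschitz function $v$. If $t<t'$, $\mu(v>t)\le1/2$ and $a=\mu(v\ge t')$, we get
$$(t'-t)^q\,a\log^\kappa(1/a)\lesssim\mu\big(|\nabla v|^q;\ t<v<t'\big).\tag{8}$$

*Step 1: an entropy bound.* Let $L\ge1$, and let $y$ be Lipschitz with $\inf y>0$, $y\le e^L$ and $\mu(y)=1$. Put
$$\omega(t)=\min\{t^2,L^{1-\kappa}t^q\},\qquad\mathcal E=\mu(y\log y-y+1),\qquad\mathcal I=\mu\big(y\,\omega(|\nabla y|/y);\ y>1/2\big).$$
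We claim that $\mathcal E\lesssim\mathcal I$. Treating $t\le\varepsilon\lambda$ and $t>\varepsilon\lambda$ separately shows that
$$\lambda^{2-q}t^q\le\varepsilon\lambda^2+4\omega(t)/\varepsilon\qquad\text{for }0\le\lambda\le4\sqrt L,\ \ 0<\varepsilon\le1 .\tag{9}$$

Let $Y$ be $y$ clipped to $[1/2,4]$, and let $c$ be a median of $Y$. Apply (8) to $v=(Y-c)_\pm^{2/q}$ with $(t,t')=(2^{k-1},2^k)$, and sum over $k\in\mathbb Z$. This gives
$$\mu\big((Y-c)^2\big)\lesssim\mu\big(|Y-c|^{2-q}|\nabla Y|^q\big).$$
By (9) with $\lambda=|Y-c|$ and a small $\varepsilon$, we obtain $\mathrm{Var}(Y)\lesssim\mu(\omega(|\nabla Y|))\lesssim\mathcal I$.

Next, for $k\ge2$ let $a_k=\mu(y\ge2^k)\le2^{-k}$ and $A_k=\{2^{k-1}<y<2^k\}$. Inequality (8) for $v=\log y$ gives $k^\kappa a_k\lesssim\mu((|\nabla y|/y)^q;A_k)$. Only $k\le2L$ can have $a_k>0$. Multiply by $2^kk^{1-\kappa}$, use (9) with $\lambda=\sqrt k$, and sum. Since $k2^k\lesssim y\log y-y+1$ on $A_k$,
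$$\mathcal T:=\mu(y\log y;\ y\ge4)\lesssim\sum_{k\ge2}k2^ka_k\lesssim\varepsilon\mathcal E+\mathcal I/\varepsilon .$$

A pointwise comparison gives $\mathcal E\le4\mu((Y-1)^2)+\mathcal T$. We also have $(\mu(Y)-1)^2\le\mathrm{Var}(Y)+\mathcal T$, for the following reason.

- If $\mu(Y)\le1$, then $1-\mu(Y)\le\mu((y-4)_+)\le\min\{1,\mathcal T\}$.
- If $\mu(Y)>1$, then $\mu(Y)-1\le\mu(Y=1/2)/2$, while $\mathrm{Var}(Y)\ge\mu(Y=1/2)/4$.

Altogether $\mathcal E\lesssim\varepsilon\mathcal E+\mathcal I/\varepsilon$, and a small $\varepsilon$ proves the claim.

*Step 2: a Bobkov-type inequality.* Let $U(t)=t\sqrt{\log(e/t^q)}$. We show that there is $C_0=C_0(p)$ such that
$$U(\|g\|_q)\le\Big\|\sqrt{U(g)^2+C_0^2|\nabla g|^2}\Big\|_q\tag{10}$$
for all Lipschitz $g$ with $\inf g>0$ and $g\le1$.

Put $y=g^q/\mu(g^q)$, $L=\log(e/\mu(g^q))$ and $l=L-\log y\ge1$. Then (10) reads
$$L^\kappa\le\mu\Big(y\,\big(l+(C_0/q)^2|\nabla y|^2/y^2\big)^\kappa\Big).$$
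The function $\psi(y)=y(L-\log y)^\kappa$ satisfies $0\le-\psi''\le2\kappa\,l^{\kappa-1}/y$ where $l\ge1$. So
$$|\psi'(y)-\psi'(1)|\le2|l^\kappa-L^\kappa|\le2L^{\kappa-1}|\log y| .$$
Integrating from $1$ to $y$, and then with respect to $\mu$, gives $L^\kappa-\mu(yl^\kappa)\le2L^{\kappa-1}\mathcal E$.

On $\{y>1/2\}$ we have $l\le2L$, and concavity gives
$$(l+t^2)^\kappa-l^\kappa\ge(2L+t^2)^\kappa-(2L)^\kappa\gtrsim L^{\kappa-1}\omega(t).$$
Also $\omega(bt)\ge b^q\omega(t)$ for $b\ge1$. So for $C_0\ge q$, the gradient term adds to $\mu(yl^\kappa)$ at least a constant times $(C_0/q)^qL^{\kappa-1}\mathcal I$. By Step 1, this is at least $2L^{\kappa-1}\mathcal E$ when $C_0$ is large.

*Step 3: products.* Suppose that absolutely continuous measures $\mu_1,\mu_2$ satisfy (10). Given $g(x_1,x_2)$, let $G(x_2)=\|g(\cdot,x_2)\|_{L^q(\mu_1)}$. Then $G$ is Lipschitz, and $|\nabla G|\le\|\nabla_2g\|_{L^q(\mu_1)}$ almost everywhere. Write $\|h\|_\kappa=\mu_1(h^\kappa)^{1/\kappa}$. By (10) for $\mu_1$,
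$$U(G)^2+C_0^2|\nabla G|^2\le\big\|U(g)^2+C_0^2|\nabla_1g|^2\big\|_\kappa+\big\|C_0^2|\nabla_2g|^2\big\|_\kappa\le\big\|U(g)^2+C_0^2|\nabla g|^2\big\|_\kappa .$$
The last step is the reverse Minkowski inequality, valid because $\kappa\le1$. Applying (10) for $\mu_2$ to $G$ now proves (10) for $\mu_1\otimes\mu_2$. By induction it holds for $\mu^{\otimes n}$, with the same $C_0$. Using $\max\{g,\varepsilon\}$, it extends to all Lipschitz $g$ with values in $[0,1]$.

*Step 4: back to capacities.* Let $g$ be as in Theorem 2(d) for $\mu^{\otimes n}$, and put $b=\|g\|_q^q\in[a,2a]$. The function $t\log^\kappa(e/t)$ is concave on $[0,1]$. Jensen's inequality on $\{g>0\}$ therefore gives $\|U(g)\|_q\le b^{1/q}\sqrt{\log(2ea/b)}$. By (10) and the triangle inequality,
$$C_0\|\nabla g\|_q\ge b^{1/q}\Big(\sqrt{\log(e/b)}-\sqrt{\log(2ea/b)}\Big)\ge\frac{a^{1/q}\log(1/(2a))}{2\sqrt{\log(e/a)}}\gtrsim a^{1/q}\sqrt{\log(1/a)} .$$
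Theorem 2 gives $K_p(\mu^{\otimes n})\lesssim1$.

*Step 5: failure for $p<2$.* Take $\mu(dx)=|x|\,dx$ on $[-1,1]$, from a standard family of examples (see [15, §1.2]). Its support is bounded, so $K_1(\mu)<\infty$. For $1<p<2$ and $g$ as in Theorem 2(c), Hölder's inequality gives
$$1\le\int_{-1}^1|g'|\le\|g'\|_q\Big(\int_{-1}^1|x|^{1-p}dx\Big)^{1/p},$$
and the last integral is finite. Since $a^{1/q}/w(a)$ is bounded, $K_p(\mu)<\infty$.

If $\sup_nK_p(\mu^{\otimes n})$ were finite, then (4), (F4) and (F6) would give a Poincaré inequality for $\mu$. However, the function $\log(\max\{x,\varepsilon\}/\varepsilon)/\log(1/\varepsilon)$ has energy $1/\log(1/\varepsilon)\to0$, while its variance tends to $1/4$. ∎

We can now return to learning. Call a loss *$M$-smooth* if $\nabla_z\ell(h,\cdot)$ is $M$-Lipschitz for every $h$. Put
$$G^2=\mathcal P_H\mathcal P_Z\big(|\nabla_z\ell|^2\big),\qquad\mathcal J(S;H)=\mathcal P_H\big(\Gamma_2(\mathcal P_{S|H}\|\mathcal P_S)^2\big).$$
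By (4), $\mathcal J(S;H)\le2I(S;H)$. Any other divergence can be used through the bound $\Gamma_2\le\Theta_\gamma(\varphi,D_\varphi)$.

**Corollary 1.** *Let $\mathcal P_Z$ be absolutely continuous on $\mathbb R^m$. Let $K\in[0,\infty]$ be the best constant such that*
$$|\text{gen-err}|\le KG\sqrt{\frac{\mathcal J(S;H)}n}+\frac{K^2M\,\mathcal J(S;H)}{2n}\tag{11}$$
*for every $n$, every algorithm, every $M$ and every $M$-smooth loss. Then $K^2\asymp C_{LS}(\mathcal P_Z)$, with universal constants.*

*Proof.* Couple $\mathcal P_{S|H}$ optimally with $\mathcal P_S$, measurably in $H$ [22, Cor. 5.22]. This gives $S'\sim\mathcal P_S$, independent of $H$, with
$$W^2:=\mathbb E|S-S'|^2\le K_2(\mathcal P_S)^2\,\mathcal J(S;H).$$
We have $\text{gen-err}=\mathbb E[L_S(H)-L_{S'}(H)]$. A Taylor expansion at $S'$ and the Cauchy–Schwarz inequality bound its modulus by $GW/\sqrt n+MW^2/(2n)$. Theorems 1 and 3 then give $K^2\lesssim C_{LS}(\mathcal P_Z)$.

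For the converse, take $n=1$, $\mu=\mathcal P_Z$, and $g$ as in Theorem 2(c). Lemma 1(1) provides a density $1+k$ with profile at most $T_a$ and $\mu(kg)\ge a/2$. In particular, $|k|\le1$. For $\theta\le1/8$, let the algorithm output $H=\pm1$ with probabilities $(1\pm\theta k(Z))/2$.

The posteriors are $(1\pm\theta k)\mu$, and their profiles are at most $\theta T_a$ and $\theta T_a(1-\cdot)$. By (6) and (7), $\sqrt{\mathcal J}\lesssim\theta\sqrt a\,w(a)$. Let $\tilde g$ be a mollification of $g$, and put $\ell(\pm1,z)=\pm\tilde g(z)$. Then $\text{gen-err}=\theta\mu(k\tilde g)$ and $G=\|\nabla\tilde g\|_2$.

Divide (11) by $\theta$ and let $\theta\to0$. Then remove the mollification, using that $\nabla\tilde g\to\nabla g$ boundedly and almost everywhere. We obtain $a\lesssim K\sqrt a\,w(a)\|\nabla g\|_2$, and (F5) gives $C_{LS}(\mathcal P_Z)\lesssim K^2$. ∎

## V. Transportation-Cost inequalities

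We now drop the model and consider an arbitrary $\mu$, which may be discrete or heavy-tailed. The basic quantities are the costs of the tents,
$$\Omega_\mu(T)=\sup\{W_p(\nu,\mu):1-\eta\le d\nu/d\mu\le1+z\}.$$
By Lemma 1(1), $\Omega_\mu(T)^p$ is the least constant $B$ in the concentration inequality
$$\min_{c\in\mathbb R}\mu\big(z(u-c)_++\eta(c-u)_+\big)\le\mu(Pu-u)+B,\qquad u\in C_b(\mathcal X).$$
This two-parameter family determines all the others. For admissible $F$, put
$$\Upsilon_\mu(F)=\sup\Big\{\Big(\sum_k\Omega_\mu(T_k)^p\Big)^{1/p}:\ T_k\text{ tents},\ \sum_kT_k\le F\Big\}.$$
Finite and countable families give the same supremum.

**Theorem 4.** *For every $(\mathcal X,d,\mu)$, every $1\le p<\infty$ and every admissible $F$,*
$$\frac1{64p}\,\Upsilon_\mu(F)\le\Omega_\mu(F)\le8p\,\Upsilon_\mu(F).$$
*Consequently, for every $\varphi$ and $\delta$, $\Theta_\mu(\varphi,\delta)$ equals $\sup\{\Upsilon_\mu(F):D_\varphi(F)\le\delta\}$ up to the same factors.*

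*Proof.* The consequence follows from (2). We may assume $F>0$ on $(0,1)$. Put $z(s)=F(s)/s$ and $\eta(s)=F(s)/(1-s)$. These functions are continuous and monotone, and $z(1-)=\eta(0+)=0$.

*Upper bound.* Let $T^a$ be the tent with apex $(a,F(a))$. The ratio $T^a(s)/F(s)$ equals $z(a)/z(s)$ for $s\le a$, and $\eta(a)/\eta(s)$ for $s\ge a$.

Write $a\prec b$ if $\eta(b)\ge2\eta(a)$ and $z(a)\ge2z(b)$. Start from $a_0=1/2$. For $k\ge0$, let $a_{k+1}$ be the least $b$ with $a_k\prec b$. For $k\le0$, let $a_{k-1}$ be the greatest $b$ with $b\prec a_k$. Stop in either direction if there is no such $b\in(0,1)$. The odds $\eta(s)/z(s)=s/(1-s)$ change by a factor of at least $4$ at each step, so the points can accumulate only at $0$ and $1$. Summing two geometric series gives $\sum_kT^{a_k}\le4F$.

For consecutive points, one of the two inequalities defining $\prec$ is an equality. So either $F\le2T^{a_k}$ throughout $[a_k,a_{k+1}]$, or $F\le2T^{a_{k+1}}$ throughout it. If $a_k$ is the last point, then $\eta<2\eta(a_k)$ on $[a_k,1)$, because $z(1-)=0$. Hence $F\le2T^{a_k}$ there. The case of a first point is symmetric.

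Put $T_k=T^{a_k}/4$. Then $\sum_kT_k\le F$, and $(0,1)$ is partitioned into intervals $J_k$, some possibly empty, with $F/8\le T_k$ on $J_k$. By Lemma 1, for every $u$,
$$\Lambda_{F/8}(u)-E(u)\le\sum_k\big[\Lambda_{T_k}(u_{J_k})-E(u_{J_k})\big]\le\sum_k\Omega_\mu(T_k)^p .$$
Hence $\Omega_\mu(F)\le8p\,\Omega_\mu(F/8)\le8p\,\Upsilon_\mu(F)$.

*Lower bound.* Take finitely many tents with $\sum_kT_k\le F$, and functions $u_k\in C_b(\mathcal X)$. By Lemma 1(1) and 1(2), it suffices to prove
$$\sum_k\big[\Lambda_{T_k/32}(u_k)-E(u_k)\big]\le2\,\Omega_\mu(F)^p.\tag{12}$$
By Lemma 1(3), we may split each $u_k$ into its layers over $(0,1/2]$ and $(1/2,1)$. We show that the layers of the first kind contribute at most $\Omega_\mu(F)^p$, by merging them into one test function.

Let $b_0=1/2$, and choose $b_j$ with $\eta(b_j)=\eta_j:=4^{-j}\eta(1/2)$. Since $z$ is non-increasing, $b_j\le4^{-j}$ for $j\ge1$. So $\sum_{j\ge0}b_j\le5/6$.

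Let $u_{kj}$ be the layer of $u_k$ over $(b_{j+1},b_j]$, of height $\Delta_{kj}$. Put $c_{kj}=T_k(b_j)/F(b_j)$. Then $\sum_kc_{kj}\le1$, and (1) gives $T_k\le c_{kj}\eta_j$ on $(b_{j+1},b_j]$. Since $E\ge0$,
$$\sum_k\big[\Lambda_{T_k/32}(u_{kj})-E(u_{kj})\big]\le\sum_kc_{kj}\Big[\frac{\eta_j\Delta_{kj}}{32}-E(u_{kj})\Big]\le\frac{\eta_j\Delta_j}{32}-E(v_j).$$
Here $v_j$, of height $\Delta_j$, maximises the middle bracket among the $u_{kj}$ and the zero function.

Fix $j_0$ and put $v=\max_{j\le j_0}v_j$. By Lemma 1(4), $E(v)\le\sum_{j\le j_0}E(v_j)$. For $0<t<\max_{j\le j_0}\Delta_j$, let $j$ be the least index with $\Delta_j>t$. Then $b_{j+1}<\mu(v>t)\le5/6$. It follows that
$$F(\mu(v>t))\ge\frac{\eta_{j+1}}6=\frac1{32}\sum_{i\ge j}\eta_i\ge\frac1{32}\sum_{i\le j_0}\eta_i1_{\{\Delta_i>t\}} .$$
Integrating in $t$, we obtain
$$\sum_{j\le j_0}\Big[\frac{\eta_j\Delta_j}{32}-E(v_j)\Big]\le\Lambda_F(v)-E(v)\le\Omega_\mu(F)^p .$$
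Letting $j_0\to\infty$ and using Lemma 1(3) bounds the contribution of the first kind of layers.

For the second kind, replace each function $u$ by $-u$, each profile by its reflection under $s\mapsto1-s$, and $E$ by the functional $u\mapsto E(-u)$. This functional also satisfies Lemma 1(3) and 1(4), by the same proofs, and the supremum in Lemma 1(1) is unchanged. The argument above applies again and proves (12). ∎

**Corollary 2.** *Let $\mu$ and $\mu'$ live on any two Polish spaces, and let $p<\infty$. If $\Omega_\mu(T)\le K\Omega_{\mu'}(T)$ for every tent, then $\Omega_\mu(F)\le512p^2K\,\Omega_{\mu'}(F)$ for every admissible $F$. The same comparison holds between $\Theta_\mu(\varphi,\delta)$ and $\Theta_{\mu'}(\varphi,\delta)$ for every $\varphi$ and $\delta$.*

*Proof.* We have $\Upsilon_\mu\le K\Upsilon_{\mu'}$. Apply Theorem 4 to both measures, and then (2). ∎

For inequalities that are linear in the divergence, one tent at a time suffices.

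**Corollary 3.** *Let $p<\infty$, let $K$ be the best constant in $W_p^p(\nu,\mu)\le KD_\varphi(\nu\|\mu)$, and let $K'$ be the best constant such that*
$$\Omega_\mu(T)^p\le K'\,\frac{\eta\,\varphi(1+z)+z\,\varphi(1-\eta)}{z+\eta}\qquad\text{for every tent }T .$$
*Then $K'\le K\le4(8p)^pK'$. If $\mu$ has no atoms, $K'$ is the best constant in the first inequality restricted to densities with two values.*

*Proof.* The fraction is $D_\varphi(T)$, so $K'\le K$. By Theorem 4, it remains to show that $\sum_kD_\varphi(T_k)\le4D_\varphi(F)$ for finite families with $\sum_kT_k\le F$.

Up to a multiple of $t-1$, $\varphi(t)$ is a positive mixture of the functions $(t-1-c)_+$ and $(1-c-t)_+$ with $c\ge0$. For these, $D_\varphi(F)$ equals $\max_s\{F(s)-cs\}$ and $\max_s\{F(s)-c(1-s)\}$ respectively. By reflection, it suffices to treat the first.

Let $T_k$ have apex $(a_k,\varepsilon_k)$, so that $D_\varphi(T_k)=(\varepsilon_k-ca_k)_+$. Discard the indices for which this vanishes. Among those with $a_k\le1/2$, let $a_i$ be the largest apex position. Each of these tents satisfies $T_k(a_i)\ge\varepsilon_k/2$, so
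$$F(a_i)-ca_i\ge(\varepsilon_i-ca_i)+\frac12\sum_{k\ne i,\ a_k\le1/2}\varepsilon_k\ge\frac12\sum_{a_k\le1/2}D_\varphi(T_k).$$
For the indices with $a_k>1/2$, use the smallest apex position in the same way. Adding the two bounds gives the factor $4$.

If $\mu$ has no atoms, the maximum in Lemma 1(1) for a tent is attained by a density equal to $1+z$ on a set of measure $\eta/(z+\eta)$ and to $1-\eta$ elsewhere. Its profile is exactly $T$, which proves the last assertion. ∎

**Remark 3.** Lemma 1 also shows that every inequality of this kind is stable under bounded perturbations, as was proved for KL in [6]. Suppose that $1/B\le d\mu'/d\mu\le B$. Passing from $\mu$ to $\mu'$ multiplies $\Lambda_F$ by at most $B$, by (1), and divides $E$ by at most $B$. Hence $\Omega_{\mu'}(F/B^2)\le\Omega_\mu(F)$. It follows that $\Theta_{\mu'}(\varphi,\delta)\le pB^2\,\Theta_\mu(\varphi,\delta)$ for all $\varphi$ and $\delta$.

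## VI. Conclusions

When the divergence is left free, the exponent $p$ determines what transportation-cost inequalities say about a measure. The Gaussian family expresses concentration at $p=1$, the LSI at $p=2$ and isoperimetry at $p=\infty$, and it survives products exactly from $p=2$ onwards. At that exponent, the transportation-cost inequality, the LSI and the generalisation error bound (11) are equivalent. For an arbitrary measure, the optimal inequality for any divergence is determined by bounded likelihood ratios.

Apart from Part 3 of Theorem 1, the equivalences hold up to constants, which we have not optimised. Theorem 4 leaves the cost of the tents to be evaluated for each measure, and Theorem 3 treats only the Gaussian model.
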